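# Variants of the Trust-Region Subproblem: Spectral Approximation and Limits as Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a region $Z\subseteq\mathbb R^N$ defined by $m$ linear inequalities and $k$ quadratic inequalities, of which one is an ellipsoid and the others are arbitrary. Let $d$ be the largest rank of the linear inequalities that are tight at a point satisfying all the convex constraints. For the polynomially solvable problems of Bienstock and Michalka, $d$ is at most logarithmic in the input size.

We prove that there is a linear map $L$ from quadratic functions to symmetric matrices of order $(N+m+1)^{\mathrm{poly}(k,d)}$ such that $\|L(q)\|$ is within a factor $\mathrm{poly}(k,d)$ of $\max_Z|q|$ for every $q$. These bounds do not depend on the coefficients that define $Z$.

An unconditional lower bound for nonconvex extended formulations follows. Every objective-independent relaxation of $n$-variable Boolean quadratic programming with signed weights over such a region has gap at least $n/(\mathrm{poly}(k,d)\log(n+N+m))$. The classical trust-region relaxation already has gap at most $n$. Conversely, over every full-dimensional intersection of a rational ball and a rational polyhedron, quadratic minimization encodes the stable set problem on $d$ vertices.

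## 1 Introduction

A general quadratic can be minimized over a Euclidean ball in polynomial time. A long line of work asks which constraints can be added to this *trust-region subproblem* without losing that property. Exact convex formulations are known for one extra linear constraint [26], for non-intersecting linear constraints [12], and for two balls (see [11]).

Two results go much further by giving up convex formulations. Bienstock and Michalka [9] allow a fixed number of balls and complements of balls, together with any polyhedron that has polynomially many faces meeting the intersection of the balls. Bienstock [8], building on Barvinok [2], allows a fixed number of arbitrary quadratic constraints, one of them an ellipsoid; see also [17].

One motivation given in [9] is that tractable nonconvex problems could serve as relaxations of combinatorial ones, as an alternative to semidefinite programming. This raises the question of how much such problems can express, particularly when new variables may be introduced. We study it for a class that contains the regions of both results.

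**Definition 1.1.** A *region* is a nonempty set

$$Z=\{x\in P:\ g_j(x)\le 0,\ 1\le j\le k\},\qquad P=\{x\in\mathbb R^N:\ a_i^Tx\le b_i,\ 1\le i\le m\},$$

where the $g_j$ are polynomials of degree at most two and $g_1$ is strictly convex. Its *depth* $d$ is the largest rank of $\{a_i: a_i^Tx=b_i\}$, over all $x\in P$ that satisfy those constraints $g_j\le0$ for which $g_j$ is convex. We put $\kappa=k+d+1$ and $\|q\|_Z=\max_Z|q|$.

A region may be disconnected, and its coefficients may be arbitrary reals. After restriction to the affine hull of $P$, a face of codimension $d$ lies in at least $2^d$ faces. Hence $d\le\log_2|\mathcal F^*|$, where $\mathcal F^*$ is the set of intersecting faces of [9].

Throughout, $\|\cdot\|$ is the spectral norm. The letter $C$ and the $O$-notation stand for absolute constants.

**Theorem 1.** For every region $Z$ there is a linear map $L$ from quadratic polynomials to symmetric $r\times r$ matrices, with $\log r\le C\kappa^{10}\log(N+m+\kappa)$, such that

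$$\|q\|_Z\ \le\ \|L(q)\|\ \le\ C\kappa^{7}\,\|q\|_Z\qquad\text{for all }q.$$

For fixed $k$ and $d$, the maximum of $|q|$ over $Z$ is therefore, up to a constant factor, the maximum of $|v^TL(q)v|$ over a ball of polynomial dimension. Theorem 1 is an existence statement. It concerns $\max_Z|q|$, and does not give a multiplicative approximation of $\min_Z q$.

Our main application is to Boolean quadratic programming,

$$(1.1)\qquad \mathrm{opt}(W)=\max_{x\in\{-1,1\}^n}\ \sum_{i<j}W_{ij}x_ix_j,\qquad W_{ij}\in\mathbb R .$$

**Definition 1.2.** A *relaxation* of (1.1) is a region $Z$ together with quadratic polynomials $y_{ij}$ such that, for each $x\in\{-1,1\}^n$, some $z\in Z$ has $y_{ij}(z)=x_ix_j$ for all $i<j$. Its *gap* is the least $\alpha$ with $\max_Z\sum W_{ij}y_{ij}\le\alpha\,\mathrm{opt}(W)$ for all $W$.

The ball $\|x\|^2\le n$ with $y_{ij}=x_ix_j$ has gap at most $n$, since a multilinear function attains its maximum over $[-1,1]^n$ at a vertex. The standard semidefinite relaxation has gap $O(\log n)$ [14].

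**Theorem 2.** Let $Z$ be a region and put $T=\kappa^{17}\log(n+N+m+\kappa)$.

(a) Every relaxation of (1.1) over $Z$ has gap at least $n/(CT)$.

(b) Let $y_{ij}$ be quadratics with $\|y_{ij}\|_Z\le\beta$. Suppose that for every cut of $K_n$, some point of $Z$ has $y_{ij}\ge1$ on all edges of the cut. Then $\max_Z\sum_{i<j}y_{ij}\ge\binom n2-C\beta nT$. If $\beta T=o(n)$, this overestimates the maximum cut of $K_n$ by a factor of at least $2-o(1)$.

Thus every polynomial-size relaxation in the class of [9] has gap $n/\mathrm{polylog}(n)$, and every one in the class of [8] has gap $\Omega(n/\log n)$. This includes the unbounded regions with fixed $m$ treated in [9]: adding a large ball preserves a relaxation and cannot increase its gap. For fixed $k$ and $d$, the tradeoff between size and gap in (a) is tight up to a factor $O(\log n)$ (Proposition 5.2).

One might hope for tractable regions of large depth. Our last result rules this out for polyhedral trust regions.

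**Theorem 3.** Let $Z$ be the intersection of a rational ball and a rational polyhedron, with nonempty interior and depth $d$. There are rational affine functions $\ell_1,\dots,\ell_d$, of encoding size polynomial in that of $Z$, with the following property. Let $E$ be the adjacency matrix of a graph on $d'\le d$ vertices, let $1\le a\le d'$ be an integer, and let $\ell=(\ell_1,\dots,\ell_{d'})$. Then $\ell^T\big(a(I+E)-\mathbf 1\mathbf 1^T\big)\ell$ takes a negative value on $Z$ if and only if the graph has a stable set of size $a+1$.

Suppose a polynomial-size family of such regions gives relaxations of gap $n^{1-\delta}$, for a fixed $\delta>0$. By Theorem 2 its depth is $n^{\Omega(\delta)}$. By Theorem 3, minimizing general quadratics over that family is NP-hard under nonuniform reductions.

Section 2 discusses earlier work and the scope of the results. Section 3 sets up the proof of Theorem 1, which is carried out in Section 4. Section 5 proves Theorems 2 and 3. Two technical lemmas are proved in the Appendix.

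## 2 Background: lower bounds for relaxations

Unconditional size bounds are known for linear formulations [28, 16], semidefinite formulations [20, 19], and mixed-integer linear formulations [13]. They do not apply to our regions, which need not have any exact semidefinite description. For example, the quadratics nonnegative on a four-dimensional simplex do not form a spectrahedral shadow [10]. Nor could a bound for semidefinite programs give Theorem 2(a), because semidefinite programs achieve gap $O(\log n)$. We know of no earlier lower bound for lifts with nonconvex quadratic constraints.

For a single ball and homogeneous $y_{ij}$, Theorem 2(a) is essentially the bound of Ben-Aroya, Regev and de Wolf [6] on recovering parities from a short quantum message. The new content is Theorem 1, which reduces every region to that case. When the constraints are convex and there are no linear inequalities, a statement of this kind follows from classical ellipsoidal approximation [23]. In general, $Z$ can be extremely thin inside its defining ellipsoid, with many components at unrelated scales.

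Several ingredients are borrowed.

- Extra eigendirections are known to convexify quadratic problems; see, for example, [18]. Lemma 4.1 is a version of this principle.
- The fixed-point argument of Section 4.2 is modelled on existence proofs for competitive equilibria [15].
- Approximating a norm through high powers and a dimension count follows Barvinok [3, 4].
- Descending through the faces of $P$, as in Lemma 4.2, is the organizing idea of [9].

Three limitations should be noted.

1. As usual for extended formulations, the region does not depend on the objective. Theorem 2 does not cover the objective-dependent ball cuts proposed in Section 2 of [9].
2. Theorem 2(b) assumes a two-sided bound on the $y_{ij}$. We leave open the Max-Cut gap without that assumption.
3. The exponents of $\kappa$ are not optimized. Some polynomial loss is necessary, since $k=2n+1$ constraints describe $\{-1,1\}^n$ exactly.

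## 3 Basics

We may assume $k\ge2$, by repeating a constraint. From now on $d\ge1$ denotes an upper bound on the depth. Put

$$K_0=(k+1)^3+k+1+d,\qquad K=2K_0 .$$

We identify quadratic forms with symmetric matrices and write $M(y)=y^TMy$. A quadratic polynomial $q$ is identified with the symmetric matrix for which $q(w)=\hat w^Tq\hat w$, where $\hat w=(1,w)$. We write $|\cdot|$ for the Euclidean norm.

### 3.1 Slack variables

Relax every constraint of $Z$ by $\eta>0$, obtaining $Z_\eta$. For small $\eta$ the depth is still at most $d$. Otherwise a fixed set of rows of rank greater than $d$ would be tight along a bounded sequence with $\eta\to0$, and hence at its limit.

Introduce $u_1,\dots,u_k\in\mathbb R^{K+1}$ and write $w=(x,u_1,\dots,u_k)\in\mathbb R^{N'}$, where $N'=N+k(K+1)$. Until the end of Section 4, $P$ denotes the relaxed polyhedron in the variables $w$; it has nonempty interior. Define

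$$f_j(w)=g_j(x)-\eta+|u_j|^2,\qquad \mathcal W=\{w\in P: f(w)=0\}.$$

Let $\mathcal W^+$ consist of the points of $\mathcal W$ with all $u_j\neq0$. Then $\mathcal W$ projects onto $Z_\eta$, and the projection of $\mathcal W^+$ contains $Z$.

It suffices to construct, for each small $\eta$, a linear map $L_\eta$ of the order stated in Theorem 1 with

$$(3.1)\qquad \sup_{\mathcal W^+}|q|\ \le\ \|L_\eta(q)\|\ \le\ C\kappa^7\|q\|_{\mathcal W}$$

for all quadratics $q$ in $w$. Indeed, restrict these maps to quadratics in $x$ and pad them to a common order. They are uniformly bounded, and $\|q\|_{Z_\eta}\to\|q\|_Z$. Any limit point as $\eta\to0$ satisfies Theorem 1.

### 3.2 Two cones

Let $A_j$ be the quadratic part of $f_j$. Write $A(y)=(A_1(y),\dots,A_k(y))$ and $A_\lambda=\sum_j\lambda_jA_j$. For a small $\epsilon>0$, the vector $\lambda^0=(1,\epsilon,\dots,\epsilon)$ has $A_{\lambda^0}\succ0$. Define

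$$\Lambda=\operatorname{cone}\{\lambda\in\mathbb R^k:\ A_\lambda\text{ has at most }K\text{ negative eigenvalues}\},$$

$$D=\{s\in\mathbb R^k:\ \lambda^Ts\ge0\text{ for all }\lambda\in\Lambda\}.$$

Here "cone" means convex conic hull. We call $s(w)=-f(w)$ the *slack* of $w$.

**Lemma 3.1.**

(a) $\Lambda$ is a closed subcone of $\mathbb R^k_+$ with nonempty interior. For $\lambda\in\Lambda$, the matrix $A_\lambda$ has at most $kK$ negative eigenvalues.

(b) If $w\in P$ and $s(w)\in D$, then the rows tight at $w$ have rank at most $d$.

(c) If $s\in D$ and $V$ is a subspace of codimension at most $K$, then $s\in\operatorname{cone}A(V)$.

*Proof.* (a) If $\lambda_j<0$, then $A_\lambda$ is negative definite on the $(K+1)$-dimensional $u_j$-space. So the generators of $\Lambda$ form a closed cone inside $\mathbb R^k_+$, and their conic hull is closed. They include a neighbourhood of $\lambda^0$. By Carathéodory's theorem, each element of $\Lambda$ is a sum of at most $k$ generators.

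(b) If $g_j$ is convex then $e_j\in\Lambda$, so $g_j(x)-\eta\le f_j(w)\le0$.

(c) The set $\operatorname{cone}A(V)$ is a linear image of the positive semidefinite cone on $V$. It is closed because $A_{\lambda^0}\succ0$. If it omits $s$, some $\lambda$ has $A_\lambda\succeq0$ on $V$ and $\lambda^Ts<0$. Such a $\lambda$ lies in $\Lambda$, a contradiction. ∎

### 3.3 Short programs

We need to say that a family of matrices has few parameters and low degree. A *program of length $p$* produces $p$ matrices, each with at most $N'+1$ rows and columns, and designates some of them as output. Each step produces one of the following:

- an arbitrary real number;
- a constant from this list: the matrices $f_j$ and $A_j$, the linear parts of the $f_j$, the vectors $a_i$, the coordinate vectors, the identity matrices, and the matrix of $y\mapsto(0,y)$;
- a sum, product, scalar multiple, transpose or inverse of earlier matrices;
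- the spectral projection, for one eigenvalue, of an earlier matrix that is diagonalizable over $\mathbb R$.

**Lemma 3.2.** Let $\Theta$ be a set of tuples of a fixed format, each the output of a program of length at most $p$. The polynomials of degree at most $e\ge2$ in the entries, restricted to $\Theta$, form a space of dimension at most $\exp O\big(p^2\log(N'+m+p)+p\log e\big)$.

The proof is in Section A.1. We also use a standard interpolation fact.

**Lemma 3.3.** Let $\mathcal V$ be a $\rho$-dimensional space of bounded real functions on a set $\Theta$. There are $\theta_1,\dots,\theta_\rho\in\Theta$ and $\phi_1,\dots,\phi_\rho\in\mathcal V$ with $\phi_a(\theta_b)=\delta_{ab}$ and $\sup|\phi_a|\le2$.

*Proof.* Choose points at which the evaluation determinant of a fixed basis has at least half its supremal absolute value. Then apply Cramer's rule. ∎

### 3.4 Outline

The main step assigns a matrix model to each feasible point.

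**Proposition 3.4.** For each $z\in\mathcal W^+$ there are an invertible matrix $U$ of order $N'+1$, vectors $v_1,\dots,v_k$, and $f^1,\dots,f^k\in\operatorname{span}\{f_j\}$ such that the linear map

$$L_z(q)=U^T\Big(q-\sum_{a=1}^k(v_a^Tqv_a)f^a\Big)U$$

has the following properties.

- **(I)** $|q(z)|\le1601\,dk^5\,\|L_z(q)\|$ for all $q$.
- **(II)** $\|L_z(q)\|\le85(2k+1)\,\|q\|_{\mathcal W}$ for all $q$.
- **(III)** $(UU^T,v_1,\dots,v_k,f^1,\dots,f^k)$ is the output of a program of length $O(\kappa^5)$.

Properties (I) and (II) are easy to obtain if the model may depend freely on $z$. Property (III) is what allows a bounded number of models to serve for all points.

Section 4.1 shows that, up to a multiplier term, a bound on $q$ over $\mathcal W$ extends to points with slack in a given simplicial subcone of $D$. Section 4.2 finds such a point $c$, whose slack is well centered in $D$ and which has a short description. Section 4.3 builds an ellipsoid around $c$ that reaches $z$. Sections 4.4 and 4.5 complete the proof.

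## 4 Main construction

### 4.1 Absorbing slack

We use Bárány's colourful Carathéodory theorem for cones [1]: if $S_1,\dots,S_t\subseteq\mathbb R^t$ and $s\in\operatorname{cone}S_l$ for every $l$, then $s\in\operatorname{cone}\{s_1,\dots,s_t\}$ for some choice of $s_l\in S_l$.

**Lemma 4.1.** Let $F=(F_1,\dots,F_t)$ be quadratic forms on a space $V$. Suppose $s\in\operatorname{cone}F(V')$ for every subspace $V'\subseteq V$ of codimension at most $t^3$. Then $s=F(y)$ for some $y\in V$.

*Proof.* Choose sets $Y_1,\dots,Y_t\subseteq V$ in turn. Each has at most $t$ vectors and satisfies $s\in\operatorname{cone}F(Y_l)$. We require $Y_l$ to be orthogonal to all earlier sets with respect to every $F_j$. This imposes at most $t^3$ linear conditions, so the choice is possible.

Bárány's theorem gives $s=\sum_l\alpha_lF(y_l)$ with $y_l\in Y_l$ and $\alpha_l\ge0$. Take $y=\sum_l\sqrt{\alpha_l}\,y_l$. ∎

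**Lemma 4.2.** Let $\mathcal T\subseteq D$ be a cone generated by $k$ linearly independent vectors. For every quadratic $q$ there is $\mu\in\mathbb R^k$ such that $q'=q-\mu^Tf$ satisfies

$$|q'(w)|\le\|q\|_{\mathcal W}\qquad\text{whenever }w\in P\text{ and }s(w)\in\mathcal T .$$

*Proof.* Let $Q$ be the quadratic part of $q$. For $s\in D$ and a subspace $V$ of codimension at most $K$, put

$$I_V(s)=\{\gamma:\ (s,\gamma)\in\operatorname{cone}(A,Q)(V)\}.$$

This interval is nonempty by Lemma 3.1(c), and compact because $A_{\lambda^0}\succ0$. If $V$ and $V'$ have codimension at most $K_0$, then $I_V(s)$ and $I_{V'}(s)$ both contain $I_{V\cap V'}(s)$. Hence the intervals for all subspaces of codimension at most $K_0$ have a common point.

Choose such a point $\gamma_l$ for each generator $s_l$ of $\mathcal T$, and define $\mu$ by $\mu^Ts_l=\gamma_l$. Let $Q'=Q-A_\mu$ be the quadratic part of $q'$. Taking conic combinations gives

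$$(4.1)\qquad (s,0)\in\operatorname{cone}(A,Q')(V)\qquad\text{for all }s\in\mathcal T,\ \operatorname{codim}V\le K_0 .$$

Now let $w\in P$ with $s(w)\in\mathcal T$. Let $V$ be the subspace orthogonal to the gradients of $f_1,\dots,f_k,q'$ at $w$, and to the rows tight at $w$. By Lemma 3.1(b) its codimension is at most $k+1+d$. By (4.1) and Lemma 4.1, some $y\in V$ has $A(y)=s(w)$ and $Q'(y)=0$. For $0\le\theta\le1$,

$$s(w+\theta y)=(1-\theta^2)\,s(w),\qquad q'(w+\theta y)=q'(w).$$

If $w+y\in P$, then $w+y\in\mathcal W$ and $q'(w)=q(w+y)$, as required.

Otherwise move to the last point of the segment that lies in $P$. Its slack is in $\mathcal T$, the value of $q'$ is unchanged, and the rank of the tight rows has increased. By Lemma 3.1(b), this can happen at most $d$ times. ∎

### 4.2 A center for a given point

**Lemma 4.3.** Let $z\in\mathcal W^+$. There are $c\in P$, a symmetric $k\times k$ matrix $X\succ0$, and a form $M\succ0$ such that, with $s=s(c)$:

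(a) $s+e\in D$ whenever $|Xe|\le1$, and $1\le|Xs|\le k$;

(b) $|XA(y)|\le\sqrt k\,M(y)$ for all $y$;

(c) $M(z-c)\le k$;

(d) $c$ and $M$ are produced by a program of length $O(\kappa^5)$.

*Proof.* **A family of convex problems.** Let $\mathcal K$ be the set of pairs $\omega=(\lambda,X)$ such that

$$\textstyle\sum_j\lambda_j=1,\qquad X\succeq0,\qquad \lambda+Xv\in\Lambda\ \text{ for all }|v|\le1 .$$

By Lemma 3.1(a), $\mathcal K$ is compact and convex and contains a pair with $X\succ0$.

Let $\delta_1,\dots,\delta_k$ be the columns of $X$. Write $B_-\succeq0$ for the negative part of a symmetric matrix $B$, so that $B+B_-\succeq0$. Define

$$R_\omega=\sum_{j=1}^k\big[(A_{\lambda+\delta_j})_-+(A_{\lambda-\delta_j})_-\big],\qquad M_\omega=A_\lambda+R_\omega .$$

Both depend continuously on $\omega$. We have $\operatorname{rank}R_\omega\le2k^2K$ and

$$(4.2)\qquad M_\omega\succeq\pm A_{\delta_j}\qquad(1\le j\le k).$$

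If $X\succ0$, then $\lambda^0$ is a linear combination of the $\delta_j$, and (4.2) gives $M_\omega\succ0$. In that case

$$h_\omega(w)=\lambda^Tf(w)+R_\omega(w-z)$$

is strictly convex. Let $c(\omega)$ be its minimizer over the compact convex set $P_0=\{w\in P:(\lambda^0)^Tf(w)\le1\}$. The map $c$ is continuous on $\{\omega\in\mathcal K:X\succ0\}$. Put

$$s_\omega=s(c(\omega)),\qquad \tau_\omega=\lambda^Ts_\omega/k .$$

The vectors $s_\omega$ are uniformly bounded. We claim that $\tau_\omega$ is bounded below by a positive constant.

To see this, multiply the $u$-coordinates of $z$ by $1-\theta$, where $0<\theta<1$. The resulting point lies in $P_0$. Its $h_\omega$-value is at most $-\theta\min_j|u_j|^2+C_1\theta^2$, where $C_1$ may depend on $z$ and the data but not on $\omega$. So there is $\gamma>0$ with $\lambda^Ts_\omega\ge-h_\omega(c(\omega))\ge\gamma$ for all $\omega$.

**A fixed point.** Let $\mathcal B(\omega)$ be the set of minimizers over $\mathcal K$ of the convex function

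$$\Phi_\omega(\lambda',X')=\lambda'^Ts_\omega-\tau_\omega\log\det X' .$$

Compare a minimizer with one fixed pair having $X'\succ0$. The uniform bounds above give $\epsilon_0>0$ such that every minimizer, for every $\omega$, has $\det X'\ge\epsilon_0$.

Thus $\mathcal B$ maps the compact convex set $\{\omega\in\mathcal K:\det X\ge\epsilon_0\}$ into itself. It has nonempty convex values and a closed graph. By Kakutani's theorem, some $\omega=(\lambda,X)$ satisfies $\omega\in\mathcal B(\omega)$. Fix this $\omega$ and drop it from the notation.

The derivative of $\Phi$ at $\omega$ along the ray through $\omega$ is $\lambda^Ts-k\tau=0$. By convexity, $\omega$ therefore minimizes $\Phi$ even without the normalization $\sum_j\lambda'_j=1$.

By polar decomposition, $\omega$ also minimizes $\lambda'^Ts-\tau\log|\det X'|$ over all pairs satisfying $\lambda'+X'v\in\Lambda$ for $|v|\le1$, with $X'$ not necessarily symmetric. For $\mu\in\Lambda$, a unit vector $v$, and $\theta\ge0$, the pair $(\lambda+\theta\mu,\ X+\theta\mu v^T)$ is of this kind. Differentiating at $\theta=0$ and maximizing over $v$ gives

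$$(4.3)\qquad \mu^Ts\ \ge\ \tau\,|X^{-1}\mu|\qquad\text{for all }\mu\in\Lambda .$$

Divide $\lambda$, $X$, $R$, $M$ and $h$ by $\tau$. This leaves $c$ unchanged, and we now have $\tau=1$ and $\lambda^Ts=k$.

**Verification.** (a) If $|Xe|\le1$ and $\mu\in\Lambda$, then $\mu^Te\ge-|X^{-1}\mu|$. So $s+e\in D$ by (4.3). In particular $s\in D$, so $(\lambda-Xv)^Ts\ge0$ for $|v|\le1$, which gives $|Xs|\le k$. If $|Xs|<1$, then $0$ would be interior to $D$, which is impossible because $\Lambda\ne\{0\}$.

(b) The $j$th coordinate of $XA(y)$ is $A_{\delta_j}(y)$. Apply (4.2).

(c) We have $z\in P_0$ and $h(z)=0$. First-order optimality of $c$ gives $0\ge h(c)+M(z-c)$. Finally, $h(c)\ge-\lambda^Ts=-k$.

(d) The matrix $R$ is a linear combination of at most $2k^2K$ spectral projections of the matrices $A_{\lambda\pm\delta_j}$. The vector $Rz$ is a linear combination of at most $2k^2K$ columns of $R$.

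Since $s\in D$, we have $(\lambda^0)^Tf(c)\le0$, so $c$ minimizes $h$ over all of $P$. By the optimality conditions and Lemma 3.1(b), $Mc$ is a linear combination of $Rz$, the linear parts of the $f_j$, and at most $d$ rows $a_i$. One inversion gives $c$. The total length is $O(k^2K)=O(\kappa^5)$. ∎

### 4.3 An ellipsoid around the center

Keep the notation of Lemma 4.3, and let $J=X\,Df(c)$, where $Df$ is the Jacobian. Then

$$(4.4)\qquad X\,s(c+y)=Xs-Jy-XA(y).$$

Define

$$G=16k^2(M+J^TJ),\qquad \Omega=\{y:\ G(y)\le1,\ c+y\in P\}.$$

The set $\Omega$ is compact and convex, contains $0$, and has nonempty interior.

**Lemma 4.4.** There is a cone $\mathcal T\subseteq D$, generated by $k$ linearly independent vectors, that contains $s(c+y)$ for every $y\in\Omega$. Moreover, $z-c\in\sqrt{80k^5}\,\Omega$.

*Proof.* In the hyperplane through $Xs$ perpendicular to $Xs$, take a regular $(k-1)$-simplex with center $Xs$ and circumradius $1$. By Lemma 4.3(a) it lies in $XD$. Let $X\mathcal T$ be the cone it generates.

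The inradius of the simplex is at least $1/k$, and $|Xs|\ge1$. Hence $X\mathcal T$ contains the ball of radius $1/(2k)$ about $Xs$. For $y\in\Omega$, Lemma 4.3(b) gives

$$|Jy|+|XA(y)|\le\frac1{4k}+\frac{\sqrt k}{16k^2}\le\frac1{2k}.$$

The first claim now follows from (4.4).

For $y=z-c$, the left side of (4.4) vanishes. Hence $|Jy|\le k+k^{3/2}$ and $G(y)\le16k^2(k+4k^3)\le80k^5$. Since $c,z\in P$ and $P$ is convex, the second claim follows. ∎

By Lemmas 4.4 and 3.1(b), the rows tight at any point of $c+\Omega$ have rank at most $d$. This forces $\Omega-\Omega$ to be nearly an ellipsoid, however many facets $P$ has.

**Lemma 4.5.** There are vectors $\nu_1,\dots,\nu_{4d}$, each in the span of at most $d$ rows $a_i$, such that $H=16d\,G+\sum_l\nu_l\nu_l^T$ satisfies

$$H(y)\le20d\ \text{ on }\Omega,\qquad \{y:H(y)\le1\}\subseteq3\operatorname{conv}(\Omega\cup-\Omega).$$

The proof is in Section A.2. Define

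$$U=\begin{pmatrix}1&0\\ c&H^{-1/2}\end{pmatrix}.$$

Then $\hat z=U\,(1,H^{1/2}(z-c))$. By Lemmas 4.4 and 4.5,

$$(4.5)\qquad |U^{-1}\hat z|^2\le1+20d\cdot80k^5\le1601\,dk^5 .$$

**Lemma 4.6.** For every quadratic $q$ there is $\mu\in\mathbb R^k$ with $\|U^T(q-\mu^Tf)U\|\le85\,\|q\|_{\mathcal W}$.

*Proof.* Apply Lemma 4.2 to the cone of Lemma 4.4. Write $\pi(y)=q'(c+y)=\pi_0+\pi_1(y)+\pi_2(y)$ as a sum of homogeneous parts, and let $b=\|q\|_{\mathcal W}$. Then $|\pi|\le b$ on $\Omega$. We have

$$\pi_1(y)=4\pi(y/2)-\pi(y)-3\pi(0),$$

$$\pi_2(y-y')=2\pi(y)+2\pi(y')-4\pi\big((y+y')/2\big).$$

So $|\pi_1|\le8b$ on $\operatorname{conv}(\Omega\cup-\Omega)$, and $|\pi_2|\le8b$ on the larger set $\Omega-\Omega$.

By Lemma 4.5, $|\pi_1|\le24b$ and $|\pi_2|\le72b$ wherever $H(y)\le1$. Consequently

$$|\pi_0t^2+t\,\pi_1(y)+\pi_2(y)|\le(1+12+72)\,b\qquad\text{whenever }t^2+H(y)\le1 .$$

This is the stated bound. ∎

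### 4.4 Making the multiplier linear

The multiplier in Lemma 4.6 need not depend linearly on $q$. We now replace it by one that does.

*Proof of Proposition 3.4.* Let $\Sigma=UU^T$ and $f_\mu=\mu^Tf$. The matrix $\Sigma f_\mu$ is similar, via $U$, to the symmetric matrix $U^Tf_\mu U$.

Let $\mathcal E$ be the set of vectors $v$ with $|U^{-1}v|=1$ that are multiples of a column of a spectral projection of some $\Sigma f_\mu$. Using an eigenvalue of largest modulus, we get

$$\sup_{v\in\mathcal E}|v^Tf_\mu v|=\|U^Tf_\mu U\|\qquad\text{for all }\mu .$$

The $f_j$ are linearly independent, so the functions $v\mapsto v^Tf_\mu v$ on $\mathcal E$ form a $k$-dimensional space. Lemma 3.3 gives $v_1,\dots,v_k\in\mathcal E$ and $f^1,\dots,f^k\in\operatorname{span}\{f_j\}$ with

$$v_b^Tf^av_b=\delta_{ab},\qquad \|U^Tf^aU\|\le2 .$$

Since $f(z)=0$, we have $q(z)=(U^{-1}\hat z)^TL_z(q)(U^{-1}\hat z)$. So (I) follows from (4.5).

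The map $L_z$ vanishes on $\operatorname{span}\{f_j\}$. Hence, for every $\mu$,

$$\|L_z(q)\|=\|L_z(q-f_\mu)\|\le(1+2k)\,\|U^T(q-f_\mu)U\|.$$

Lemma 4.6 now gives (II).

Starting from $c$ and $M$, a program obtains $G$, $H$, $\Sigma=\hat c\hat c^T+\operatorname{diag}(0,H^{-1})$, the $v_a$ and the $f^a$ in $O(k^2+d^2)$ further steps. This proves (III). ∎

### 4.5 Summary

*Proof of Theorem 1.* For a positive integer $t$, define functions on $\mathcal W^+$ by

$$\phi_q(z)=\operatorname{tr}\big(L_z(q)^{2t}\big)=\operatorname{tr}\Big[\Big(\Sigma\big(q-\textstyle\sum_a(v_a^Tqv_a)f^a\big)\Big)^{2t}\Big].$$

They are bounded, by (II). Each is a polynomial of degree at most $8t$ in the tuple of (III). By Lemma 3.2 with $p=O(\kappa^5)$, the dimension $\rho$ of their span satisfies

$$\log\rho=O\big(\kappa^{10}\log(N+m+\kappa)+\kappa^5\log(8t)\big).$$

We can therefore choose $t=O(\kappa^{10}\log(N+m+\kappa))$ so that $2\rho(N'+1)\le4^t$.

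Let $z_1,\dots,z_\rho$ be the points given by Lemma 3.3 for this span. For all $q$ and all $z\in\mathcal W^+$,

$$\|L_z(q)\|^{2t}\le\phi_q(z)\le2\rho\max_a\phi_q(z_a)\le4^t\max_a\|L_{z_a}(q)\|^{2t}.$$

By (I) and (II), the block-diagonal map $3202\,dk^5\bigoplus_aL_{z_a}$ satisfies (3.1). Its order is $\rho(N'+1)\le4^t$. By Section 3.1, Theorem 1 follows. ∎

## 5 Consequences for relaxations

### 5.1 Proof of Theorem 2

We use the matrix Khintchine inequality in the form of [27, Theorem 4.1.1]. For fixed $a\times b$ matrices $S_j$ and independent uniform signs $x_j$,

$$(5.1)\qquad \mathbb E\Big\|\sum_jx_jS_j\Big\|\le\sqrt{2\ln(a+b)}\ \max\Big\{\Big\|\sum_jS_jS_j^T\Big\|,\Big\|\sum_jS_j^TS_j\Big\|\Big\}^{1/2}.$$

**Lemma 5.1.** If $\|y_{ij}\|_Z\le\beta$ for all $i<j$, then for uniform $x\in\{-1,1\}^n$,

$$\mathbb E\,\Big\|\sum_{i<j}x_ix_jy_{ij}\Big\|_Z\le C\beta nT .$$

*Proof.* Let $Y_{ij}=Y_{ji}=L(y_{ij})$, so that $\|Y_{ij}\|\le\beta':=C\kappa^7\beta$. Fix a partition $(I,I')$ of $\{1,\dots,n\}$. For $i\in I$ put $B_i=\sum_{j\in I'}x_jY_{ij}$, and let $B$ be the vertical stack of the $B_i$.

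Applying (5.1) to the signs in $I$ gives

$$\mathbb E\Big\|\sum_{i\in I}x_iB_i\Big\|\le\sqrt{2\ln(2r)}\ \mathbb E\|B\| .$$

The matrix $B$ is a random signed sum of $|I'|$ matrices, each of norm at most $\sqrt{|I|}\,\beta'$. A second application of (5.1) gives

$$\mathbb E\|B\|\le\sqrt{2\ln((n+1)r)}\,\sqrt{|I|\,|I'|}\,\beta' .$$

So the sum of $x_ix_jY_{ij}$ over the pairs split by the partition has expected norm at most $n\beta'\ln((n+1)r)$. A uniformly random partition splits each pair with probability $1/2$. Therefore

$$\mathbb E\Big\|\sum_{i<j}x_ix_jY_{ij}\Big\|\le2n\beta'\ln((n+1)r).$$

The lemma follows from Theorem 1. ∎

For part (a), taking $W$ with a single nonzero entry $\pm1$ shows that $\|y_{ij}\|_Z\le\alpha$. For each $x$, the function $\sum x_ix_jy_{ij}$ equals $\binom n2$ at the point that represents $x$. Lemma 5.1 gives $\binom n2\le C\alpha nT$.

For part (b), let $z_x$ be the point associated with the cut defined by $x$. Then

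$$\sum_{i<j}y_{ij}(z_x)=2\sum_{i<j,\ x_i\ne x_j}y_{ij}(z_x)+\sum_{i<j}x_ix_j\,y_{ij}(z_x).$$

The first term on the right has expectation at least $\binom n2$. The second has expectation at least $-C\beta nT$, by Lemma 5.1. ∎

### 5.2 A single ball nearly attains the bound

The following relaxation uses the Kikuchi matrices of Wein, El Alaoui and Moore [25].

**Proposition 5.2.** For $1\le t\le n/2$, there is a relaxation of (1.1) over the unit ball in dimension $\binom nt$ with gap at most $n/t$.

*Proof.* Index the coordinates by $t$-subsets $S$ of $\{1,\dots,n\}$. Let $E_{ij}$ be the $0/1$ matrix whose $(S,S')$ entry is $1$ exactly when $S\triangle S'=\{i,j\}$. Put

$$\sigma=\frac{2t(n-t)}{n(n-1)},\qquad y_{ij}(z)=z^TE_{ij}z/\sigma .$$

The unit vector $z_S=\binom nt^{-1/2}\prod_{i\in S}x_i$ has $y_{ij}(z)=x_ix_j$.

The matrix $\sum W_{ij}E_{ij}$ is a principal submatrix of the corresponding matrix indexed by all subsets. The eigenvalues of that matrix are the numbers $\sum W_{ij}x_ix_j$. Since $\mathrm{opt}(W)\ge0$, the gap is at most $1/\sigma\le n/t$. ∎

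For fixed $k$ and $d$, and $N+m\le n^t$, Theorem 2 gives gap $\Omega(n/(t\log n))$. At every such size, side constraints can improve on the bound $n/t$ by at most a logarithmic factor.

### 5.3 Proof of Theorem 3

We rescale a flag of faces until the tangent cone looks like an orthant. Degenerations of this kind go back to Benzécri [7]. The use of copositivity as a source of hardness is due to Murty and Kabadi [22].

Take a face of the polyhedron that has codimension $d$ and meets the ball. Let $c$ be its point nearest to the center of the ball. Then $c$ is rational, of polynomial size, and lies in $Z$.

Since $Z$ has nonempty interior, its tangent cone $\mathcal C$ at $c$ is defined by the rows tight at $c$, together with the tangent halfspace if $c$ lies on the sphere. The lineality space $F_0$ of $\mathcal C$ has codimension at least $d$. A quadratic form in $x-c$ takes a negative value on $Z$ exactly when it does so on $c+\mathcal C$.

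Choose faces $F_0\subset F_1\subset\dots\subset F_d$ of $\mathcal C$ whose dimensions increase by one. Choose $v_j\in F_j\setminus F_{j-1}$ of polynomial size. Let $\psi_j\ge0$ be a defining inequality of $\mathcal C$ that is tight on $F_{j-1}$ but not on all of $F_j$. Scale it so that $\psi_j(v_j)=1$. We have $\psi_j(v_i)=0$ for $i<j$.

Replace $\psi_j$ by $b^j\psi_j$ and $v_j$ by $b^{-j}v_j$. For a large enough integer $b$ of polynomial size,

$$0\le\psi_j(v_i)\le\frac1{3d^4}\qquad(i\ne j).$$

Set $\ell_j(x)=\psi_j(x-c)$ and $B=a(I+E)-\mathbf 1\mathbf 1^T$.

Suppose every stable set has size at most $a$. The Motzkin–Straus theorem [21] gives $\xi^T(I+E)\xi\ge(\mathbf 1^T\xi)^2/a$ for all $\xi\ge0$. Since $\ell\ge0$ on $Z$, we get $\ell^TB\ell\ge0$ on $Z$.

Suppose instead that $S$ is stable and $|S|=a+1$. Then $\mathbf 1_S^TB\mathbf 1_S=-(a+1)\le-2$. At the point $c+\sum_{i\in S}v_i$, the vector $\ell$ differs from $\mathbf 1_S$ by at most $1/(3d^2)$ in the $1$-norm. The entries of $B$ have modulus at most $d$, so the value of the form changes by at most $\frac23+\frac19<1$. The form is therefore negative at a point of $c+\mathcal C$, and hence somewhere on $Z$. ∎

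## A Appendix – proofs

### A.1 Proof of Lemma 3.2

The *skeleton* of a program records its operations, operands, constants and output positions. It omits the real numbers and eigenvalues chosen. There are at most $(N'+m+p)^{O(p)}$ skeletons, so it suffices to bound the dimension for one of them.

If $B$ is diagonalizable with eigenvalue $\sigma$, the corresponding spectral projection is

$$\lim_{\epsilon\to0}\ \epsilon\big((\sigma+\epsilon)I-B\big)^{-1}.$$

Replace each spectral projection in the skeleton by $\xi(\zeta I-B)^{-1}$, with two free real parameters $\xi,\zeta$. The modified skeleton defines a rational map in at most $2p$ parameters, on the set where all its inverses exist.

We claim that every run of the original skeleton lies in the closure of the image of this map. This follows by induction on the number of steps. Sums, products, transposes and inverses are continuous at the matrices to which the run applies them. For a spectral projection, first fix a small $\epsilon$, and then approximate the earlier matrices closely enough.

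Write each matrix of the modified skeleton as a polynomial matrix divided by a polynomial. By the adjugate formula, each step multiplies the largest degree by at most $4N'$. So all outputs can be written over one denominator, with all degrees at most $\Delta=p(4N')^p$.

A polynomial of degree at most $e$ in the outputs then has the $e$th power of that denominator as its denominator. Its numerator has degree at most $e\Delta$ in at most $2p$ variables. These functions span a space of dimension at most $(e\Delta+1)^{2p}$.

A polynomial that vanishes on a set also vanishes on its closure, so the same bound holds for the original skeleton. Summing over the skeletons proves the lemma. ∎

### A.2 Proof of Lemma 4.5

We use standard facts on polarity and convex optimality conditions [5, 24]. Change coordinates so that $G=I$. Then $\Omega$ is the intersection of the unit ball with a polyhedron containing $0$, and the rows tight at any point of $\Omega$ have rank at most $d$.

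Let $\sigma(\nu)=\max_{y\in\Omega}|\nu^Ty|$. This is a norm, because $\Omega$ has nonempty interior. Let $\mathcal N$ be the compact set of vectors $\nu$ with $\sigma(\nu)\le1$ that lie in the span of at most $d$ rows. Choose $\nu_1,\dots,\nu_{4d}\in\mathcal N$ to maximize $\det H$, where

$$H=16d\,I+B,\qquad B=\sum_l\nu_l\nu_l^T .$$

On $\Omega$ we have $B(y)\le4d$, and hence $H(y)\le20d$.

**Few large eigenvalues.** Every subspace $V$ of dimension $d+1$ contains a unit vector of $\Omega$. Indeed, an extreme point of $\Omega\cap V$ of norm less than $1$ would have $d+1$ independent tight rows. It follows that $B$ has at most $d$ eigenvalues greater than $4d$. Since $\operatorname{rank}B\le4d$,

$$\sum_l\nu_l^TH^{-1}\nu_l=\operatorname{tr}(H^{-1}B)\le d+4d\cdot\frac{4d}{20d}\le2d .$$

So some $l$ has $\nu_l^TH^{-1}\nu_l\le1/2$. Replacing this $\nu_l$ by any $\nu\in\mathcal N$ multiplies $\det H$ by at least $\frac12(1+\nu^TH^{-1}\nu)$. By maximality,

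$$(\mathrm A.1)\qquad \nu^TH^{-1}\nu\le1\qquad\text{for all }\nu\in\mathcal N .$$

**Arbitrary functionals.** Let $\sigma(\xi)\le1$, and let $y$ maximize $\xi^Ty$ over $\Omega$. The optimality conditions give $\xi=\nu+\beta y$. Here $\nu$ lies in the normal cone of the polyhedron at $y$, $\beta\ge0$, and $\beta=0$ unless $|y|=1$.

Since the polyhedron contains $0$, we have $\nu^Ty\ge0$, and so $\beta\le\xi^Ty\le1$. Hence $\sigma(\nu)\le2$ and $\nu/2\in\mathcal N$. By (A.1),

$$|H^{-1/2}\xi|\le2+\tfrac14\le3 .$$

Thus $\{\xi:\sigma(\xi)\le1\}\subseteq3\{\xi:\xi^TH^{-1}\xi\le1\}$. Taking polars gives $\{y:H(y)\le1\}\subseteq3\operatorname{conv}(\Omega\cup-\Omega)$. ∎
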